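\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{\LARGE\bf Sampling Rates for Prescribed Performance Strongly Convex Optimization with Nonlinear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient sampling rates are derived for prescribed performance optimization of strongly convex programs with convex inequality constraints, Lipschitz gradients, and a quantitative Slater condition. The problem is evaluated only periodically and only at the current state. Every stationarity component, every constraint violation, and the multiplier-weighted squared slack must stay below its own bound at all times. From possibly infeasible initial states with zero weighted slack, a first-order algorithm based on parametric quadratic programs enforces any admissible bounds of bounded relative decay rate, at an explicit sampling rate. A lower bound of the same form holds in every dimension $n\geq3$, even for randomized algorithms that measure all derivatives. The two rates agree up to a constant factor when the bounds shrink on a common time scale, the initial errors may fill half of them, and the condition number $\kappa$ is large. For equal exponential bounds of rate $\beta$ on the components of a gradient, the optimal sampling rate is then of order $\beta\kappa\sqrt n$. The accelerated rate $\beta\sqrt\kappa$ requires an overshoot allowance of order $\sqrt{n\kappa}$.
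\end{abstract}

\section{Introduction}
Prescribed performance control confines errors to time-varying bounds selected by the designer \cite{ppc}. Gkesoulis et al.\ \cite{source} brought this principle to convex programs with nonlinear inequalities. Their primal--dual flow keeps each Karush--Kuhn--Tucker (KKT) error below a separate bound, however fast the bounds shrink. The flow measures gradients continuously, whereas a digital implementation has finitely many measurements per unit of time. It is therefore open which specifications can actually be enforced, and at what cost. Sufficient sampling rates are known for funnel tracking \cite{lanza}, and gain limits are known for prescribed-time regulation \cite{abdelaal}. However, these results do not cover KKT errors or give the least sampling rate.

Without transient specifications, an error decay $e^{-\beta t}$ costs order $\beta\sqrt\kappa$ evaluations per unit of time, independently of the dimension \cite{nesterov}. This remains true with smooth constraints \cite{zhanglan}. Continuous-time lower bounds appear in \cite{muehlebach}, and the transient growth of particular accelerated methods is quantified in \cite{mohammadi}. The closest complexity results ask for a small Euclidean gradient norm at every iterate of an unconstrained method \cite{diakonikolas,tsai,vernimmen}, or for feasibility of every evaluation \cite{usmanova}. They do not treat separate bounds on the individual KKT errors.

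This paper shows that the cost of such bounds is governed by two lengths: the distance that the specification may force the state to cover, and the step that is safe without a new measurement. Under the assumptions of Sections~\ref{sec:problem}--\ref{sec:spec}, the contributions are as follows.
\begin{itemize}
\item A sampled first-order algorithm enforces the three families of bounds in \cite{source}, also between samples. Its sampling rate does not depend explicitly on the number of constraints or the size of their gradients. Unlike the flow in \cite{source}, it solves quadratic programs (QPs) and its multipliers may jump.
\item A lower bound with the same two lengths is proved for all algorithms that measure the problem at their current state, including randomized and higher-order ones.
\item For bounds with a common time scale and large $\kappa$, the optimal rate is determined up to a constant factor. So is the trade-off between componentwise overshoot and acceleration for unconstrained problems.
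\end{itemize}
The design combines residual homotopy \cite{allgower}, a moving slack \cite{fazlyab}, accelerated proximal steps on linearized models \cite{guler,nesterov,zhanglan}, and Popov's reuse of the previous evaluation \cite{popov}. The lower bound builds on the known idea that a long step can run into unseen curvature \cite{kornowski}.

Section~\ref{sec:design} presents the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:optimal} combines the two.

\noindent\textit{Notation:}
The norm $\norm\cdot$ is Euclidean, $\norm\cdot_1$ is the sum of absolute values, and $(\cdot)_+$ is the componentwise positive part. The normal cone of a convex set $Z$ is $N_Z$. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{Problem formulation}\label{sec:problem}
For integers $n\geq1$ and $m\geq0$, consider
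\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}f(x)\quad\text{subject to}\quad g_i(x)\leq0,\ i=1,\ldots,m.
\end{equation}
The problem class is fixed by constants $\mu,L,\Lambda,P>0$ and $L_i\geq0$, where $L$ is taken large enough that $\kappa:=L/\mu\geq2$ and $\Lambda L_i\leq L$ for all $i$.
\begin{assumption}\label{ass:smooth}
The objective is $\mu$-strongly convex with an $L$-Lipschitz gradient. Each $g_i$ is convex with an $L_i$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{ass:slater}
Some $x_s\in\R^n$ and $\delta>0$ satisfy $g_i(x_s)\leq-\delta$ for all $i$ and $(\norm{\nabla f(x_s)}+P)^2\leq4\mu\delta\Lambda$.
\end{assumption}
Let $(x^\star,\lambda^\star)$ be a KKT pair. For $\lambda\geq0$, the errors of \cite{source} are the residual $r:=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$, the violations $g_i^+:=(g_i(x))_+$, and
\[
 S:=\sum_i\lambda_is_i^2,\qquad s_i:=(-g_i(x))_+ .
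\]
Set $C_-:=\sum_i\lambda_is_i$. Two pointwise estimates from \cite{source} are used:
\begin{align}
 \norm r\leq P\ &\Longrightarrow\ \norm\lambda_1\leq\Lambda+C_-/\delta,\label{eq:slater}\\
 \mu\norm{x-x^\star}^2&\leq\norm r\norm{x-x^\star}+C_-+\textstyle\sum_i\lambda_i^\star g_i^+.\label{eq:certificate}
\end{align}
Indeed, convexity bounds $r^\top(x-x_s)$ below by $\mu\norm{x-x_s}^2-\norm{\nabla f(x_s)}\norm{x-x_s}+\delta\norm\lambda_1-C_-$, and completing the square gives \eqref{eq:slater}. Expanding $r^\top(x-x^\star)$ with the KKT conditions gives \eqref{eq:certificate}.

An \emph{algorithm with sampling rate $\nu$} produces a continuous state $x(t)$ and a multiplier $\lambda(t)\geq0$ from a given pair $(x_0,\lambda_0)$. At the times $0,1/\nu,2/\nu,\ldots$ it receives the values and gradients of $f$ and all $g_i$ at the current state. The pair at time $t$ depends only on samples taken before $t$. The algorithm knows the class constants and the specification, but not $x_s$. Computation on stored data is unrestricted.

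\section{Prescribed performance specifications}\label{sec:spec}
The requirement is that, for all $t\geq0$ and all $i,j$,
\begin{equation}\label{eq:spec}
 |r_j(t)|\leq\rho_{1,j}(t),\quad g_i^+(t)\leq\rho_{2,i}(t),\quad S(t)\leq\rho_S(t).
\end{equation}
Each performance function $\rho$ is nonnegative and, for a common $\beta>0$, satisfies
\begin{equation}\label{eq:decay}
 e^{-\beta(t'-t)}\rho(t)\leq\rho(t')\leq\rho(t),\qquad t'\geq t.
\end{equation}
Every specification admitted in \cite{source} has such a $\beta$. The vector $\rho_1$ of stationarity bounds satisfies $\norm{\rho_1(0)}\leq P$.

The admissible initial pairs are those with
\begin{equation}\label{eq:initial}
 |r_j(0)|\leq b_{1,j},\quad g_i^+(0)\leq b_{2,i},\quad S(0)=0.
\end{equation}
The last condition holds, for example, if $\lambda_0=0$. For some margin $\theta\in(0,1)$, the nonnegative initial bounds satisfy
\begin{equation}\label{eq:margin}
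 \begin{gathered}
 b_{1,j}\leq\theta\rho_{1,j}(0),\qquad b_{2,i}\leq\theta\rho_{2,i}(0),\\
 \mu\Lambda b_{2,i}\geq P^2\quad\text{whenever }b_{2,i}>0.
 \end{gathered}
\end{equation}
The second line can always be arranged by enlarging $\Lambda$ and then $L$. Let $\nu^\star$ be the infimum of the rates at which one algorithm enforces \eqref{eq:spec} for every problem in the class and every admissible initial pair.

With $\sigma(t):=\sqrt{\rho_S(t)/\Lambda}$, define the \emph{safe step}
\begin{equation}\label{eq:step}
 \ell(t):=\min\bigg\{\min_j\frac{\rho_{1,j}(t)}L,\
 \min_{i:L_i>0}\sqrt{\frac{\rho_{2,i}(t)+\sigma(t)}{L_i}}\bigg\}.
\end{equation}
It satisfies \eqref{eq:decay}, and $\ell(0)>0$ is assumed. For $\vartheta\in[0,1]$, define the \emph{forced distance}
\begin{equation}\label{eq:distance}
 \begin{aligned}
 d_\vartheta(t):={}&\frac1\mu\norm{(b_1-\vartheta\rho_1(t))_+}\\
 &+\sqrt{\frac\Lambda\mu}\,\max_i\Big(\sqrt{b_{2,i}}-\sqrt{\vartheta\rho_{2,i}(t)}\Big)_+ ,
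 \end{aligned}
\end{equation}
where an empty maximum is zero. By \eqref{eq:slater}--\eqref{eq:certificate}, the constant $d_0$ bounds $\norm{x_0-x^\star}$. Both main results are expressed through
\begin{equation}\label{eq:index}
 \mathcal N_\vartheta:=\sup_{T>0}\frac{d_\vartheta(T)}{\int_0^T\ell(t)\,dt}.
\end{equation}

\section{Primal--dual algorithm}\label{sec:design}
Replace $(f,g,\lambda)$ by $(f/L,\Lambda g/L,\lambda/\Lambda)$ and scale the bounds accordingly. This leaves $\ell$ and $d_\vartheta$ unchanged. Hence $L=\Lambda=1$, $\mu=1/\kappa$, and $L_i\leq1$ are assumed here and in the proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}. Set
\begin{gather*}
 \eta:=2^{-14},\quad\alpha:=\sqrt{\eta\mu},\quad\gamma:=(1+2\alpha)^{-1},\\
 N:=\lceil8/\alpha\rceil,\quad\theta':=(1+\theta)/2,\quad c_0:=\eta(1-\theta)/4 .
\end{gather*}
These constants are conservative. The algorithm steers the residual of an enlarged program along a reference path that removes the most urgent errors first.

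\emph{Reference path.}
A \emph{channel} is a stationarity component or a constraint whose initial bound $b$ is positive. Its \emph{deadline} is the first time at which its performance function satisfies $\theta'\rho(t)=b$, or $\infty$ if there is none. List the channels by nondecreasing deadline. The \emph{size} of a channel is
\[
 \mu^{-1}\big(\textstyle\sum b_{1,j}^2\big)^{1/2}+\max\,(b_{2,i}/\mu)^{1/2},
\]
where the sum and maximum run over that channel and its predecessors. For an integer $p$, group $p$ consists of the channels with size in $(2^{p-1},2^p]$.

Each group that contains a constraint receives an internal variable $\zeta_p\in[0,2^p]$. Let $Z$ be the resulting set of points $z=(x,\zeta)$, and define
\[
 \tilde f(z):=f(x)+\tfrac\mu2\norm\zeta^2,\quad
 \tilde g_i(z):=g_i(x)-2^{-p}\zeta_p\,g_i^+(0)
\]
for constraint $i$ in group $p$. If $b_{2,i}=0$, set $\tilde g_i:=g_i$. The initial point $z^0$ has $x=x_0$ and $\zeta_p=2^p$.

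The reference $\pi$ has the dimension of $z$. Its initial value $\pi^0$ has $x$-part $r(0)$ and $\zeta_p$-entry $\mu2^p$. Its path has one straight segment per group, in increasing order of $p$. On segment $p$, the stationarity entries of group $p$ go to zero, the $\zeta_p$-entry goes to $-4\mu2^p$, and all other entries stay fixed. This segment has length at most $6\mu2^p$.

\emph{Subproblems.}
A sample at the $x$-part of $w\in Z$ determines the linearization $g_w$ of $\tilde g$ at $w$ and the model
\[
 f_w(z):=\tilde f(w)+\nabla\tilde f(w)^\top(z-w)+\tfrac\mu2\norm{z-w}^2 .
\]
Let $(\hat f,\hat g)$ be such a pair of models or a convex combination of two pairs. For a center $y$, a reference $\pi$, and a tightening $a\geq0$, consider the QP
\begin{equation}\label{eq:qp}
 \min_{z\in Z}\ \hat f(z)-\pi^\top z+2\max_i(\hat g_i(z)+a)_++\frac{\norm{z-y}^2}{2\eta}.
\end{equation}
Its unique solution depends continuously on the data. It has a multiplier $\lambda\geq0$ with $\norm\lambda_1\leq2$ and
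\begin{equation}\label{eq:qpkkt}
 \begin{gathered}
 0\in\nabla\hat f(z)+\textstyle\sum_i\lambda_i\nabla\hat g_i-\pi+(z-y)/\eta+N_Z(z),\\
 \lambda_i>0\ \Longrightarrow\ \hat g_i(z)\geq-a,\\
 \norm\lambda_1<2\ \Longrightarrow\ \hat g_i(z)\leq-a\ \text{ for all }i .
 \end{gathered}
\end{equation}

\emph{Epochs.}
Epoch $k\geq0$ occupies $[t_k,t_{k+1}]$, where $t_k:=kN/\nu$. Its step scale is $h_k:=c_0\ell(t_{k+1})$, except that $h_k:=h_{k-1}/2$ if the reference reached the end of its path in an earlier epoch. With $\pi_{-1}:=\pi^0$, the reference $\pi_k$ is obtained by advancing $\pi_{k-1}$ along the path by the arc length $2\sqrt\mu\,h_k$, stopping at the end. The tightening is
\[
 a_k:=\min\{\sigma(t_{k+1})/4,\ h_k^2/2\}.
\]
Let $Q(w,y)$ solve \eqref{eq:qp} with data $(f_w,g_w,y,\pi_k,a_k)$. The epoch starts from the output $z_0$ of the previous epoch, or from $z_0:=z^0$ if $k=0$. With $w_1=y_0:=z_0$, it samples at $w_j$ for $j=1,\ldots,N$ and computes
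\begin{equation}\label{eq:iteration}
 \begin{aligned}
 z_j&:=Q(w_j,y_{j-1}),\\
 y_j&:=z_j+\gamma(z_j-z_{j-1}),\\
 w_{j+1}&:=Q(w_j,y_j).
 \end{aligned}
\end{equation}
Its output is $z_N$. The usual accelerated method would sample at $y_j$. That point can cross or leave an active constraint by an amount proportional to $\norm{\nabla g_i}$, so the prediction $w_{j+1}$ is used instead.

\emph{Motion between samples.}
The $N$ sampling periods of an epoch end at $w_2,\ldots,w_N,z_N$. Each of these points solves a QP whose data are known when the period begins. During the period, the data are interpolated linearly from those that ended the preceding period. The pair $(x(t),\lambda(t))$ consists of the $x$-part of the solution and one of its multipliers.

The very first period begins with the data $(f_{z^0},g_{z^0},z^0,\pi^0,0)$. The pair $(z^0,\lambda_0)$ solves this QP, because $S(0)=0$, each $\zeta_p$ is at its upper limit, and $\norm{\lambda_0}_1\leq1$ by \eqref{eq:slater}. In the first half of this period only $a$ changes, from $0$ to $a_0$. The interpolation takes place in the second half.

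\section{Performance Analysis}\label{sec:analysis}
The first theorem gives a sufficient sampling rate.
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth}--\ref{ass:slater} and the conditions of Section~\ref{sec:spec}, there is a universal $C$ such that, whenever
\begin{equation}\label{eq:upper}
 \nu\geq\frac C{(1-\theta)^2}\big(\mathcal N_\theta+\beta\sqrt\kappa\big),
\end{equation}
the algorithm of Section~\ref{sec:design} has the following properties.
\begin{enumerate}
\item From every admissible initial pair, \eqref{eq:spec} holds for all $t\geq0$, strictly wherever the bound is positive. Moreover, $\norm{\lambda(t)}_1<2\Lambda$.
\item If $\int_0^\infty\ell\,dt=\infty$, in particular if the performance functions have positive limits, then $r$, $g^+$, and $S$ tend to zero and $x(t)\to x^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $N\leq1025\sqrt\kappa$, condition \eqref{eq:upper} gives $\beta t_1\leq(1-\theta)/2$. Thus $\ell$ and $\sigma$ fall by less than a factor of two in an epoch. Consequently $a_k$ is nonincreasing and
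\begin{equation}\label{eq:hk}
 h_{k-1}/2\leq h_k\leq h_{k-1},\qquad h_k\leq c_0\ell(t_{k+1}).
\end{equation}
For given $(\pi,a)$, set
\[
 \Phi(z):=\tilde f(z)-\pi^\top z+2\max_i(\tilde g_i(z)+a)_+
\]
on $Z$, and $\Phi:=\infty$ elsewhere. Let $z^\sharp$ be its minimizer, and call $\Phi(z)-\Phi(z^\sharp)$ the gap of $z$. Define $\Phi_w$ in the same way from $(f_w,g_w)$. Both functions are $\mu$-strongly convex, and
\begin{equation}\label{eq:model}
 \Phi_w(z)\leq\Phi(z)\leq\Phi_w(z)+\tfrac32\norm{z-w}^2 .
\end{equation}

\emph{Prediction errors.}
Fix an epoch, write $h:=h_k$, and let $\Gamma_j$ be the gap of $z_j$ for $(\pi_k,a_k)$. Suppose that
\begin{equation}\label{eq:invariant}
 \Gamma_0\leq16h^2 .
\end{equation}
Set $v_0:=0$, $v_j:=z_j-z_{j-1}$, $\eps_j:=\frac32\norm{z_j-w_j}^2$, and $q_j:=(y_{j-1}-z_j)/\eta$. Then $v_j=\gamma v_{j-1}-\eta q_j$ and $q_j\in\partial\Phi_{w_j}(z_j)$. By \eqref{eq:model}, every $z$ satisfies
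\begin{equation}\label{eq:cut}
 \begin{aligned}
 \Phi(z)\geq\Phi_{w_j}(z)\geq{}&\Phi(z_j)-\eps_j+q_j^\top(z-z_j)\\
 &+\tfrac\mu2\norm{z-z_j}^2 .
 \end{aligned}
\end{equation}
The recursion for $v_j$ gives the identity
\[
 W_j:=-q_j^\top v_j=\frac{\norm{v_j}^2-\gamma^2\norm{v_{j-1}}^2}{2\eta}+\frac\eta2\norm{q_j}^2,
\]
and \eqref{eq:cut} at $z_{j-1}$ gives $W_j\leq\Gamma_{j-1}-\Gamma_j+\eps_j$. Put $E:=\sum_{j=1}^N\eps_j$ and $B:=\Gamma_0+E$. Summation yields, for $1\leq N'\leq N$,
\begin{equation}\label{eq:energy}
 \frac{\norm{v_{N'}}^2}{2\eta}+\frac\eta2\sum_{j=1}^{N'}\norm{q_j}^2
 \leq\sum_{j=1}^{N'}W_j\leq B-\Gamma_{N'} .
\end{equation}

The point $w_{j+1}$ minimizes $\Phi_{w_j}+\norm{\cdot-y_j}^2/(2\eta)$, which is $1/\eta$-strongly convex. The value of this function at $z_{j+1}$ is at most $\Phi(z_{j+1})+\frac\eta2\norm{q_{j+1}}^2$. By the affine part of \eqref{eq:cut}, its minimum is at least $\Phi(z_j)-\eps_j-\gamma W_j-\frac\eta2\norm{q_j}^2$. Therefore, for $1\leq j<N$,
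\[
 \frac{\eps_{j+1}}{3\eta}\leq\Gamma_{j+1}-\Gamma_j+\eps_j+\gamma W_j
 +\frac\eta2\big(\norm{q_j}^2+\norm{q_{j+1}}^2\big).
\]
Also $\eps_1/(3\eta)=\frac\eta2\norm{q_1}^2$. Adding these relations and using \eqref{eq:energy} gives
\[
 \frac E{3\eta}\leq\Gamma_N+E+\gamma\sum_{j<N}W_j+\eta\sum_{j\leq N}\norm{q_j}^2\leq5B .
\]
Hence $E\leq16\eta\Gamma_0\leq h^2/64$ and $B\leq32h^2$. Together with \eqref{eq:energy}, this shows that
\begin{equation}\label{eq:small}
 \begin{gathered}
 \Gamma_j\leq32h^2,\qquad\norm{z_j-w_j}\leq h/8,\\
 \norm{v_j}\leq h/16,\qquad\norm{z_j-y_{j-1}}\leq h/16 .
 \end{gathered}
\end{equation}

\emph{Contraction within an epoch.}
Set $\chi_j:=v_j+\alpha(z_j-z^\sharp)$ and $V_j:=\Gamma_j+\frac\gamma{2\eta}\norm{\chi_j}^2$. Since $\chi_j-\chi_{j-1}=-\alpha v_j-\eta q_j/\gamma$, convexity of the squared norm gives
\[
 V_j-V_{j-1}\leq\Gamma_j-\Gamma_{j-1}-q_j^\top\chi_j-\tfrac{\alpha\gamma}\eta v_j^\top\chi_j .
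\]
Inequality \eqref{eq:cut} at $z_{j-1}$ and at $z^\sharp$ gives
\[
 q_j^\top\chi_j\geq(1+\alpha)(\Gamma_j-\eps_j)-\Gamma_{j-1}+\tfrac{\alpha\mu}2\|z_j-z^\sharp\|^2 .
\]
Moreover, $2v_j^\top\chi_j\geq\norm{\chi_j}^2-\alpha^2\|z_j-z^\sharp\|^2$ and $\gamma\alpha^2/\eta\leq\mu$. It follows that $V_j\leq V_{j-1}/(1+\alpha)+\eps_j$. Strong convexity gives $V_0\leq2\Gamma_0$, and $(1+\alpha)^N\geq2^{\alpha N}\geq2^8$. Thus
\begin{equation}\label{eq:contract}
 \Gamma_N\leq2^{-7}\Gamma_0+E\leq h^2/4 .
\end{equation}

\emph{Passage between epochs.}
Let $z$ have gap $\Gamma$, and change $\pi$ by a vector of norm $\Delta$. Then $\|z-z^\sharp\|\leq\sqrt{2\Gamma/\mu}$, and the new gap is at most
\[
 \Gamma+\Delta\sqrt{\frac{2\Gamma}\mu}+\max_{u\geq0}\Big(\Delta u-\frac\mu2u^2\Big)
 =\Big(\sqrt\Gamma+\frac\Delta{\sqrt{2\mu}}\Big)^2 .
\]
Changing $a$ to $a'$ increases a gap by at most $2|a-a'|$. By \eqref{eq:hk} and \eqref{eq:contract}, the output of epoch $k-1$ has gap at most $h_k^2$. For $k=0$, the point $z^0$ has gap zero at $(\pi^0,0)$. In either case $\Delta\leq2\sqrt\mu\,h_k$, and $a$ changes by at most $2h_k^2$. The new gap is therefore at most $((1+\sqrt2)^2+4)h_k^2\leq16h_k^2$. This proves \eqref{eq:invariant} by induction, and the same bound holds for all interpolated $(\pi,a)$.

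\emph{Motion between samples.}
Consider a time in period $j$ of epoch $k$, outside the initial half period. Put $\hat z:=z_j$ if $j\geq2$ and $\hat z:=z_0$ if $j=1$. The gap of $\hat z$ at the current $(\pi,a)$ is at most $32h^2$. By \eqref{eq:hk} and \eqref{eq:small}, the current center $y$ and the base points of both interpolated models lie within $h/4$ of $\hat z$.

Let $z$ solve the current QP and put $X:=\norm{z-y}$. The interpolated model satisfies \eqref{eq:model} with the larger of the distances to its two base points. Comparing the values of \eqref{eq:qp} at $z$ and $\hat z$ gives
\[
 \frac{X^2}{2\eta}\leq32h^2+\frac{(h/4)^2}{2\eta}+\frac32\Big(X+\frac h2\Big)^2 .
\]
Thus $X\leq h/2$, and $z$ is within $h$ of both base points. Since $a\geq a_k$, it follows that
\begin{equation}\label{eq:linerror}
 \tilde g_i(z)-\hat g_i(z)-a\leq\tfrac12L_ih^2-a_k\leq\tfrac12c_0^2\rho_{2,i}(t).
\end{equation}
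For the last inequality, use $L_i\leq1$ if $a_k=h^2/2$. Otherwise use $L_ih^2\leq c_0^2(\rho_{2,i}+\sigma)(t_{k+1})$.

In the initial half period, the center and base point are $z^0$, whose gap is at most $2a$. The same comparison gives $X^2/(2\eta)\leq2a+\frac32X^2$, so $X^2\leq8\eta a$. Hence $X\leq h/2$ again, and the left side of \eqref{eq:linerror} is nonpositive.

In both cases, replacing the model gradients in \eqref{eq:qpkkt} by the true gradients causes an error of at most $3h$. Therefore some $\psi\in N_Z(z)$ satisfies
\begin{equation}\label{eq:tracking}
 \Big\|\nabla\tilde f(z)+\sum_i\lambda_i\nabla\tilde g_i(z)-\pi+\psi\Big\|
 \leq\frac h\eta\leq\frac{1-\theta}4\,\ell(t).
\end{equation}

\emph{Deadlines.}
Take a channel with finite deadline $\tau$ and size $D$, in group $p$. This channel and its predecessors satisfy $\theta'\rho(\tau)\leq b$. Since $1-\sqrt{\theta/\theta'}\geq(1-\theta)/4$, it follows that $D\leq4d_\theta(\tau)/(1-\theta)$. The path up to the end of segment $p$ thus has length at most
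\begin{equation}\label{eq:needed}
 12\mu2^p\leq24\mu D\leq96\mu\,d_\theta(\tau)/(1-\theta).
\end{equation}
By \eqref{eq:decay} and \eqref{eq:margin}, $\beta\tau\geq\log(\theta'/\theta)\geq(1-\theta)/2$. Hence $\tau\in[t_k,t_{k+1})$ with $k\geq1$, and $t_k\geq\tau/2$. Unless the path has ended, the arc length covered before epoch $k$ is
\[
 \sum_{k'<k}2\sqrt\mu\,h_{k'}\geq\frac{c_0\sqrt\mu\,\nu}N\int_0^{t_k}\!\ell\,dt
 \geq\frac{c_0\mu\nu}{2050}\int_0^\tau\!\ell\,dt .
\]
By \eqref{eq:upper}, this exceeds \eqref{eq:needed}. So the reference entries of group $p$ have their final values at all times $t\geq\tau$.

\emph{Prescribed bounds.}
The $j$th stationarity entry of $\pi$ has modulus at most $b_{1,j}$ and vanishes from its deadline on. Its modulus is thus at most $\theta'\rho_{1,j}(t)$, and \eqref{eq:tracking} gives $|r_j(t)|<\rho_{1,j}(t)$.

If $\lambda_i>0$, then $g_i(x)\geq\tilde g_i(z)\geq\hat g_i(z)\geq-a$. Since $a\leq\sigma(t_k)/4\leq\sigma(t)/2$, this gives $S\leq2a^2\leq\rho_S(t)/2$. By Assumption~\ref{ass:slater}, it also gives
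\[
 C_-\leq2a\leq c_0^2P^2\leq4c_0^2\mu\delta<\delta .
\]
Now \eqref{eq:slater} yields $\norm\lambda_1<2$. The last line of \eqref{eq:qpkkt} and \eqref{eq:linerror} then show that $\tilde g_i(z)\leq\frac12c_0^2\rho_{2,i}(t)$. This proves the violation bound if $b_{2,i}=0$. It also proves it before the deadline, when $g_i-\tilde g_i\leq b_{2,i}\leq\theta'\rho_{2,i}(t)$.

It remains to show that $\zeta_p=0$ once segment $p$ is complete, so that $g_i=\tilde g_i$ in group $p$. The constraints of this group satisfy $P^2\leq\mu b_{2,i}\leq\mu^24^p$. If $\zeta_p>0$, the corresponding entry of $\psi$ is nonnegative. That entry of the vector in \eqref{eq:tracking} is then at least
\[
 4\mu2^p-2\cdot2^{-p}\mu4^p=2\mu2^p\geq2P .
\]
This is impossible because $\ell\leq P$.

\emph{Exact convergence.}
If $\int_0^\infty\ell\,dt=\infty$, the reference reaches the end of its path. Afterwards $\zeta=0$, the $x$-part of $\pi$ is zero, and $h_k\to0$. The estimates above give $\norm r\leq h_k/\eta$, $g_i^+\leq h_k^2/2$, and $C_-,S\to0$. Then \eqref{eq:certificate} gives $x(t)\to x^\star$.
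\end{proof}

\section{Necessary sampling rate}\label{sec:lower}
The next theorem applies to a larger class of algorithms. They may be randomized, and each sample may reveal any local information, meaning that two problems which agree near the sampled point give the same answer. For a nonempty $J\subseteq\{1,\ldots,n\}$, let $\ell_J$ be \eqref{eq:step} with the first inner minimum restricted to $j\in J$.
\begin{theorem}\label{thm:lower}
Let $n\geq3$, and let the conditions of Section~\ref{sec:spec} hold. Suppose that such an algorithm has sampling rate $\nu$ and enforces \eqref{eq:spec} with probability at least $0.9$ on each $C^2$ problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:slater}, from each admissible initial pair. Then, for every $J$ and every $T>0$,
\begin{equation}\label{eq:lower}
 \ell_J(0)+\nu\int_0^T\ell_J(t)\,dt\geq\frac{c\,d_1(T)}{\sqrt{|J|}} .
\end{equation}
\end{theorem}
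\begin{proof}
\emph{Base problem.}
Assume $d_1(T)>0$. One of the two terms in \eqref{eq:distance} is at least $d_1(T)/2$. If it is the first, set
\[
 \bar r:=b_1,\quad H:=100P,\quad D:=\norm{(b_1-\rho_1(T))_+}/\mu,
\]
and let $u_1$ be the unit vector along $(b_1-\rho_1(T))_+$. Otherwise let $i^*$ attain the maximum in \eqref{eq:distance}, let $u_1$ be any unit vector, and set
\[
 \bar r:=0,\quad H:=100\sqrt{\mu b_{2,i^*}},\quad D:=\frac{b_{2,i^*}-\rho_{2,i^*}(T)}H .
\]
In both cases $\norm{\bar r}\leq P\leq H/100$ by \eqref{eq:margin}, and $D\geq d_1(T)/200$. Extend $u_1$ to an orthonormal triple $u_1,u_2,u_3$.

Let $I$ contain all constraint indices other than $i^*$, and hence all indices in the first case. Put $\bar\lambda:=1/16$ if $I\neq\emptyset$, and $\bar\lambda:=0$ otherwise. Define
\begin{align*}
 f(x)&:=\tfrac\mu2\norm x^2-(\bar r+\bar\lambda Hu_2)^\top x,\\
 g_i(x)&:=Hu_2^\top x,\quad i\in I,
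\end{align*}
and, in the second case, $g_{i^*}(x):=b_{2,i^*}-Hu_1^\top x$. Start at $x_0=0$, with multiplier $\bar\lambda$ on one constraint in $I$ and zero on the others. Then $r(0)=-\bar r$ and \eqref{eq:initial} holds.

Call a run successful if it satisfies \eqref{eq:spec}. Every successful run has $u_1^\top x(T)\geq D$. In the first case this follows from $u_1^\top r=\mu u_1^\top x-u_1^\top b_1\geq-u_1^\top\rho_1(T)$ at time $T$. In the second it follows from the bound on $g_{i^*}$. Let $T'\leq T$ be the first time with $u_1^\top x=D$. Then
\begin{equation}\label{eq:corridor}
 g_i(x(t))\geq-5\sigma(t)\quad\text{for all $i$ and all }t\leq T' .
\end{equation}
Indeed, $g_{i^*}\geq0$ up to time $T'$. If $I\neq\emptyset$ and $u_2^\top x<0$, then $u_2^\top r\geq-P$ forces
\[
 \sum_{i\in I}\lambda_i\geq\frac1{16}-\frac{2P}H\geq\frac1{25}.
\]
The bound $S\leq\sigma^2$ then limits the common slack of these constraints to $5\sigma$.

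\emph{Hidden curvature.}
Define $o\in\R^n$ by
\[
 o_j:=\operatorname{sgn}(u_{3,j})\big(|u_{1,j}|+|u_{3,j}|+|J|^{-1/2}\mathbf 1_{j\in J}\big),
\]
with $\operatorname{sgn}0:=1$. Then $\norm o\leq3$ and $o^\top u_3\geq1$. Both vectors $\omega=u_1\pm o$ satisfy $\norm\omega\leq4$ and $|\omega_j|\geq|J|^{-1/2}$ for $j\in J$.

Let $\phi\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy $\phi''(u)=\min\{1,u_+/\ell_J(T)\}$. Then
\[
 \phi'(u)\geq(u-\ell_J(T))_+,\qquad\phi(u)\geq\tfrac12(u-\ell_J(T))_+^2 .
\]
For an offset $\xi>0$, put $U(x):=\phi(\omega^\top x-\xi)/32$. The perturbed problem has objective $f+U$ and constraints $g_i+L_iU$. The function $U$ is convex with a $\frac12$-Lipschitz gradient, and $\mu\leq\frac12$. So Assumption~\ref{ass:smooth} holds. The initial pair remains admissible because $U$ vanishes near zero.

To verify Assumption~\ref{ass:slater} for $\omega=u_1\pm o$, take
\[
 x_s:=\frac H{32\mu}(u_1-u_2\mp6u_3),\qquad\delta:=\frac{H^2}{33\mu}.
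\]
Since $1+3\sqrt2<6$, one has $\omega^\top x_s<0$, and $U$ vanishes near $x_s$. Direct substitution gives $g_i(x_s)\leq-\delta$ for all $i$, and
\[
 \norm{\nabla f(x_s)}+P\leq\Big(\frac{\sqrt{38}}{32}+\frac1{16}+\frac2{100}\Big)H\leq0.3H .
\]
As $0.09H^2\leq4\mu\delta$, the base problem and all perturbed problems belong to the class.

\emph{Coupled runs.}
Fix the random seed of the algorithm and suppose that the base run succeeds. For at least one of the two signs, $\omega^\top x(T')\geq D$. Take that sign, and let $0=\tau_0<\cdots<\tau_K=T'$ consist of the sampling times before $T'$ and of $T'$ itself. Set $M_k:=\max_{k'\leq k}\omega^\top x(\tau_{k'})$, so that $M_0=0$ and $M_K\geq D$.

Let $\xi\in(M_{k-1},M_k]$. The two problems agree near every point sampled before $\tau_k$. Hence both runs produce the same pair $(x,\lambda)$ at $\tau_k$, and their residuals there differ by
\[
 \Big(1+\sum_i\lambda_iL_i\Big)\frac{\phi'(M_k-\xi)}{32}\,\omega .
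\]
If the perturbed run also succeeds, its stationarity and violation bounds, together with \eqref{eq:corridor}, give
\begin{align*}
 \phi'(M_k-\xi)&\leq64\sqrt{|J|}\,\rho_{1,j}(\tau_k),&&j\in J,\\
 L_i\,\phi(M_k-\xi)&\leq32\big(\rho_{2,i}(\tau_k)+5\sigma(\tau_k)\big),&&1\leq i\leq m.
\end{align*}
These imply $M_k-\xi\leq65\sqrt{|J|}\,\ell_J(\tau_k)$. Let $\Sigma$ be the left side of \eqref{eq:lower}. Monotonicity gives $\sum_{k=1}^K\ell_J(\tau_k)\leq\Sigma$. Thus the offsets $\xi\in(0,D)$ for which the perturbed run succeeds have measure at most $65\sqrt{|J|}\,\Sigma$.

Now draw the sign uniformly and $\xi$ uniformly from $(0,D)$, independently of each other and of the seed. By hypothesis, both runs succeed with probability at least $0.8$. Therefore
\[
 0.8\leq\frac12+\frac{65\sqrt{|J|}\,\Sigma}{2D},
\]
and $D\geq d_1(T)/200$ gives \eqref{eq:lower}.
\end{proof}
\begin{remark}\label{rem:general}
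For $n\geq3$ and any $J$ with $\ell_J\leq2\ell$, the two theorems give
\begin{equation}\label{eq:sandwich}
 \frac{c\,\mathcal N_1}{\sqrt{|J|}}-\frac\beta{1-\theta}\leq\nu^\star
 \leq\frac{C(\mathcal N_\theta+\beta\sqrt\kappa)}{(1-\theta)^2}.
\end{equation}
Indeed, $d_1(T)>0$ forces $e^{-\beta T}<\theta$, and then $\int_0^T\ell\,dt\geq(1-\theta)\ell(0)/\beta$. One index suffices if the same stationarity bound is always the narrowest. In general, select the narrowest bound at time zero and whenever $\min_j\rho_{1,j}$ has halved again. Then $|J|$ is at most one plus the number of halvings. For arbitrary specifications, the remaining gap consists of $\sqrt{|J|}$, the margin $\theta$, and the additive terms.
\end{remark}

\section{Optimal sampling rates}\label{sec:optimal}
The gap closes for specifications with a common time scale.
\begin{theorem}\label{thm:optimal}
Let the conditions of Section~\ref{sec:spec} hold with $\theta=1/2$, let $n\geq3$, and let $\kappa$ exceed a universal constant.
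\begin{enumerate}
\item Let $b_1=\rho_1(0)/2$ and $b_{2,i}\in\{0,\rho_{2,i}(0)/2\}$. Suppose that each performance function with a positive initial bound $b$ falls to a quarter of its initial value by time $A/\beta$. Then
\begin{equation}\label{eq:optimal}
 \frac cA\,\frac{\beta d_0}{\ell(0)}\leq\nu^\star\leq C\,\frac{\beta d_0}{\ell(0)} .
\end{equation}
\item Let $m=0$, $\rho_{1,j}(t)=(\rho_0-\rho_\infty)e^{-\beta t}+\rho_\infty$, and $b_{1,j}=\rho_0/M$ for all $j$. If the overshoot allowance satisfies $2\leq M\leq\sqrt{n\kappa}$ and $0\leq\rho_\infty\leq\rho_0/(4M)$, then
\begin{equation}\label{eq:overshoot}
 c\,\frac{\beta\kappa\sqrt n}M\leq\nu^\star\leq C\,\frac{\beta\kappa\sqrt n}M .
\end{equation}
\end{enumerate}
Both lower bounds also hold for the algorithms of Theorem~\ref{thm:lower}.
\end{theorem}
\begin{proof}
Conditions \eqref{eq:decay} and \eqref{eq:margin} give $d_\theta(T)\leq(1-e^{-\beta T})d_0$ and $\int_0^T\ell\,dt\geq(1-e^{-\beta T})\ell(0)/\beta$. Thus $\mathcal N_\theta\leq\beta d_0/\ell(0)$. The ratio $d_0/\ell(0)$ is at least $\kappa\sqrt n/2$ in item~1 and equals $\kappa\sqrt n/M$ in item~2. In both cases it is at least $\sqrt\kappa$, so Theorem~\ref{thm:upper} gives the upper bounds.

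For the lower bounds, let $J$ contain one index minimizing $\rho_{1,j}(0)$. Then $\ell_J(t)\leq\ell(0)$ for all $t$. In item~1, take $T:=A/\beta$, for which $d_1(T)\geq d_0/4$. Inequality \eqref{eq:lower} gives $1+A\nu/\beta\geq c\,d_0/\ell(0)$. In item~2, take $T:=\log(4M)/\beta$, for which $d_1(T)\geq d_0/2$ and $\int_0^T\ell_J\,dt\leq2\ell(0)/\beta$. This gives $1+2\nu/\beta\geq c\,d_0/\ell(0)$. For large $\kappa$, the term $1$ is absorbed in both cases.
\end{proof}
\begin{remark}
The order in \eqref{eq:optimal} does not depend on the steady-state widths. It is at least $\beta\kappa\sqrt n/A$, even if Hessians are measured. This limit applies to every sampled implementation of the flow in \cite{source} that retains its guarantees on the class. By \eqref{eq:overshoot}, the rate $\beta\sqrt\kappa$ of an accelerated method is attained only when the stationarity bounds start a factor of order $\sqrt{n\kappa}$ above the initial errors.
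\end{remark}
\begin{remark}
The violation and slack bounds enter the safe step only through the sum $\rho_{2,i}+\sqrt{\rho_S/\Lambda}$, so either can replace the other. From a feasible start, Theorem~\ref{thm:upper} permits $\rho_{2,i}\equiv0$ and keeps the whole trajectory feasible. For a nonlinear constraint, the rate in \eqref{eq:optimal} then grows as $\rho_S(0)^{-1/4}$ when the slack bound becomes small. The choice $\rho_S\equiv0$ is permitted when the violation bounds are positive. If both vanish for a constraint with $L_i>0$, and $n\geq3$ and $d_1(T)>0$ for some $T$, then no sampling rate suffices. This follows from \eqref{eq:lower} with a constant $\rho_S$ tending to zero.
\end{remark}

\section{Conclusion}
For smooth strongly convex programs with a quantitative Slater condition, separate transient bounds on the KKT errors can be enforced from periodic samples along the trajectory. For bounds with a common time scale and large condition number, the least sampling rate is proportional to the decay rate times the certified initial distance, divided by the safe step. Open questions include initial pairs with positive weighted slack, the remaining factors in \eqref{eq:sandwich}, and whether the optimal rate can be reached without QPs.

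\begin{thebibliography}{99}
\bibitem{ppc} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.
\bibitem{source} A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, and K. P. Valavanis, ``Prescribed performance convex optimization with nonlinear inequality constraints,'' arXiv:2611.35998, 2026.
\bibitem{lanza} L. Lanza et al., ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Syst. Control Lett.}, vol.~192, 2024.
\bibitem{abdelaal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
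\bibitem{zhanglan} Z. Zhang and G. Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization,'' arXiv:2210.05807, 2022.
\bibitem{muehlebach} M. Muehlebach and M. I. Jordan, ``Continuous-time lower bounds for gradient-based algorithms,'' arXiv:2002.03546, 2020.
\bibitem{mohammadi} H. Mohammadi, S. Samuelson, and M. R. Jovanovi\'c, ``Transient growth of accelerated optimization algorithms,'' arXiv:2103.08017, 2021.
\bibitem{diakonikolas} J. Diakonikolas and P. Wang, ``Potential function-based framework for making the gradients small in convex and min-max optimization,'' arXiv:2101.12101, 2021.
\bibitem{tsai} C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, ``Lower bounds for anytime acceleration of gradient descent,'' arXiv:2607.02053, 2026.
\bibitem{vernimmen} P. Vernimmen and F. Glineur, ``Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization,'' arXiv:2609.05710, 2026.
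\bibitem{usmanova} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, ``Log barriers for safe black-box optimization with application to safe reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{allgower} E. L. Allgower and K. Georg, \emph{Numerical Continuation Methods}. Springer, 1990.
\bibitem{fazlyab} M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, 2018.
\bibitem{guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol.~2, no.~4, 1992.
\bibitem{popov} L. D. Popov, ``A modification of the Arrow--Hurwicz method for search of saddle points,'' \emph{Math. Notes}, vol.~28, 1980.
\bibitem{kornowski} G. Kornowski and O. Shamir, ``Open problem: Anytime convergence rate of gradient descent,'' in \emph{Proc. Conf. Learning Theory}, 2024.
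\end{thebibliography}
\end{document}
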